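# The Oracle Complexity of Infeasibility Certificates and the Complexity Measure ξ

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lara and Tunçel introduced a complexity measure $\xi$ and showed that it governs each round of Tardos' scheme for linear feasibility problems. We show that one potential function pays for all the rounds together. Suppose that the columns of a real matrix $A$ with $m$ rows and rank $m$ are available through a separation oracle. We give a deterministic algorithm, in the real number model with square roots, that solves $Ax=b$, $x\ge0$ exactly. On infeasible systems it finds a certificate with $O(m\ln(2m/\hat\xi))$ oracle calls, where $\hat\xi$ is a Euclidean form of $\xi$ that is at least $\xi$ when the rows of $A$ are orthonormal. On feasible systems it finds a solution with $O(m\ln(2m/\delta))$ calls, where $\delta$ is the least value of $\hat\xi$ over all signings of the columns. The previous bound, due to Dadush, Végh and Zambelli, is $O(m^2\ln(m/\delta))$ in both cases. Our two bounds are optimal up to a constant factor when the measure is at most $1/(18m)$. The method extends to linear optimization, with $\delta$ taken for the homogenized constraint matrix.

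**Keywords:** linear inequality systems, infeasibility certificates, complexity measures, Tardos' scheme, cutting-plane methods, oracle complexity

**AMS Subject Classification:** 90C05, 90C25, 90C60

# 1 Introduction, Definitions and Notation

Throughout, $A$ is a real $m\times n$ matrix of rank $m$ with columns $A_1,\dots,A_n$. For $b\in\mathbb R^m$ and $c\in\mathbb R^n$ we study the systems

$$Ax=b,\quad x\ge0, \tag{1}$$

$$A^Ty\le c. \tag{2}$$

Put $K:=\{y:A^Ty\ge0\}$, a pointed cone. A *certificate* for (1) is a vector $y\in K$ with $b^Ty<0$. A certificate for (2) is a vector $x\ge0$ with $Ax=0$ and $c^Tx<0$. Each system has a solution or a certificate, but not both.

Take the nonnegative vectors of minimal support in the null space of $A$, scaled so that their entries add up to one. Lara and Tunçel [10] denote by $\xi_P(A)$ the smallest nonzero entry that occurs among them. The row space gives $\xi_D(A)$ in the same way, and $\xi:=\min\{\xi_P,\xi_D\}$. Here and below, a minimum over the empty set is 1.

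Their Theorem 4.1 allows a constraint of (2) to be discarded once its slack in a rounded system reaches $1/\xi_P(A)$. This yields a version of the scheme of Tardos [15, 8] in which every round solves a new system. Their Theorem 4.3 places $\xi$ between Ye's measure $\sigma$ [18] and, up to a factor depending on $n$, the reciprocal of the measure

$$\bar\chi(A):=\max\{\|A^TA_B^{-T}\|_2: A_B\text{ is a basis}\}$$

used by Vavasis and Ye [17].

We ask how often the whole scheme must consult $A$. A *column oracle* receives $y\in\mathbb R^m$ and either confirms that $y\in K$ or returns an arbitrary column $A_j$ with $A_j^Ty<0$. The algorithm is given $m$, $b$ and the oracle. It must return a certificate, or write $b$ as a nonnegative combination of columns it has received. Real arithmetic, comparisons and square roots have unit cost, and we make no claim about bit sizes.

Strongly polynomial algorithms for explicitly given linear programs were announced in 2026; see Li, Tang and Fang [12] and the work of OpenAI discussed there. In the oracle model no bound in terms of $m$ alone is possible (see [6] and Section 6), so complexity measures remain necessary.

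An oracle does not reveal $\|A^Ty\|_1$, so we normalize differently. Let $\|\cdot\|$ be the Euclidean norm. Discard any zero columns and put $a_j:=A_j/\|A_j\|$. The *margin* of $y\ne0$ is

$$\operatorname{mar}(y):=\min\{|a_j^Ty|/\|y\|:\ a_j^Ty\ne0\}.$$

The Euclidean forms of $\xi_D$ and $\sigma_D$ are

$$\hat\xi(A):=\min\{\operatorname{mar}(y): y\text{ generates an extreme ray of }K\},$$

$$\hat\sigma(A):=\min_{j:\ a_j\not\perp K}\ \max\{a_j^Ty: y\in K,\ \|y\|=1\}.$$

As in [6], $\delta(A)$ is the largest number such that

$$\Big\|\sum_{j\in I}h_ja_j\Big\|\ \ge\ \delta(A)\max_{j\in I}|h_j| \tag{3}$$

for all $h$ and all linearly independent families $(a_j)_{j\in I}$.

The closest earlier work is that of Dadush, Végh and Zambelli [6, Theorem 1.3]. They solve (1) with $O(m^2\ln(m/\delta))$ oracle calls and $O(m^4\ln(m/\delta)+m^5\ln\ln(1/\delta))$ operations. Their algorithm runs an approximate solver $O(m)$ times, as does the algorithm of Dadush, Natura and Végh [5] for explicit matrices. They name fewer oracle calls and better condition numbers as possible improvements. Our main result, Theorem 4.2, removes a factor $m$ from the number of calls and keeps their bound on the operations. On infeasible systems it also replaces $\delta$ by $\hat\xi\ge\delta$.

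Section 2 compares the measures. Section 3 gives a cutting step that acts on multipliers only, so that no feasible point has to be recovered when the dimension drops. Its potential comes from the dual of the largest inscribed ellipsoid problem, whose primal is used by Tarasov, Khachiyan and Erlikh [14]. We evaluate it through the positions of Lewis [11], using the iteration of Cohen and Peng [4]. Deleting inequalities of small weight is an idea of Vaidya [16], and maintaining multipliers in a cutting-plane method goes back to Burrell and Todd [2].

Section 4 contains the scheme and the main theorem. Progress is carried across eliminations in a similar spirit by Chubanov [3], for explicit systems with a binary solution, and by Jiang [9]. For convex functions with an integral minimizer in a box of radius $R$, Jiang obtains $O(m\ln(mR))$ calls in exponential time, and a bound nearly quadratic in $m$ in polynomial time. We assume no integrality.

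Section 5 treats (2) and linear optimization. Section 6 proves the lower bounds, and shows that neither of the two measures in Theorem 4.2 can be replaced by the next one in the chain $\delta\le\hat\xi\le\hat\sigma$.

# 2 Relationships Amongst the Measures

A *signing* of $A$ is obtained by negating some of its columns. Call $y\neq0$ a *normal* if the hyperplane $y^\perp$ is spanned by columns of $A$. The following elementary fact is the Euclidean counterpart of [10, Theorem 4.3].

**Proposition 2.1** *We have*

$$\delta(A)=\min_{y\text{ normal}}\operatorname{mar}(y)=\min_{A'\text{ a signing of }A}\hat\xi(A')\ \le\ \hat\xi(A)\ \le\ \hat\sigma(A).$$

**Proof.** By (3), $\delta(A)$ is the least distance from a member of an independent family $(a_j)_{j\in I}$ to the span of the other members. Extending the family to a basis cannot increase this distance. This gives the first equality.

The extreme rays of every signing are generated by normals. Conversely, a normal $y$ generates an extreme ray for any signing $A'$ with $(A')^Ty\ge0$. This gives the second equality and the first inequality.

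Finally, if $a_j\not\perp K$, then $a_j$ is positive on some extreme ray. Its value at the unit vector of that ray is at least $\hat\xi(A)$. □

Let $\operatorname{cond}(A)$ be the ratio of the largest to the smallest singular value of $A$.

**Proposition 2.2** *We have*

$$\hat\xi(A)\ge\frac{\xi_D(A)}{\operatorname{cond}(A)}\qquad\text{and}\qquad\delta(A)\ge\frac1{\bar\chi(A)\operatorname{cond}(A)}.$$

**Proof.** Let $y$ be a normal, let $s:=A^Ty$, and let $s_j\ne0$. Then $s$ has minimal support in the row space, and $\|A_j\|\|y\|\le\operatorname{cond}(A)\|s\|$. If $y\in K$, then $s_j\ge\xi_D(A)\|s\|_1\ge\xi_D(A)\|s\|$, which gives the first inequality.

In general, $A_j$ and $m-1$ columns in $y^\perp$ form a basis $A_B$. From $s=A^TA_B^{-T}s_B$ we get $\|s\|\le\bar\chi(A)|s_j|$, which gives the second. □

# 3 A Cutting Step on the Multipliers

An *inequality* is a pair $(g,r)\in\mathbb R^m\times\{0,1\}$, read as $g^Ty+r\ge0$. Write $\Pi_E$ for the orthogonal projection onto a subspace $E$.

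A *state* consists of a subspace $E\subseteq\mathbb R^m$ of dimension $d$, finitely many inequalities $(g_i,r_i)$, $i\in W$, and multipliers $\lambda_i>0$. We require that the vectors $p_i:=\Pi_Eg_i$ be nonzero, span $E$, and satisfy

$$\sum_{i\in W}\lambda_ip_i=0,\qquad \sum_{i\in W}\lambda_ir_i\le m. \tag{4}$$

The *size* and the *potential* of the state are

$$\Lambda:=\sum_i\lambda_i\|p_i\|,\qquad f:=\inf_X\Big\{\sum_i\lambda_i\|Xp_i\|-\ln|\det X|\Big\}.$$

Here $X$ ranges over the invertible linear maps of $E$, and $f:=0$ if $d=0$. The potential is used only in the analysis. For a given $X$ we put

$$u_i:=\frac{Xp_i}{\|Xp_i\|},\qquad w_i:=\lambda_i\|Xp_i\|,\qquad T:=\sum_iw_iu_iu_i^T .$$

Note that $\sum_iw_iu_i=0$ by (4).

**Lemma 3.1**

*(a) For every $X$ we have $d+\ln\det T\le f+\ln|\det X|\le\operatorname{tr}T$.*

*(b) Suppose $\Lambda\le\Lambda_0$. Replace $E$ by a subspace $E'\subset E$ of dimension $d-1$, and discard the inequalities whose projections become zero. The result is a state with $\Lambda'\le\Lambda$ and $f'\ge f-1-\ln\Lambda_0$. Consequently $f\le d(1+\ln\Lambda_0)$.*

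**Proof.** (a) The upper bound holds because $\operatorname{tr}T=\sum_iw_i$. For the lower bound, write an arbitrary invertible map as $\tilde X=OYX$, with $O$ orthogonal and $Y$ symmetric positive definite. Then

$$\sum_i\lambda_i\|\tilde Xp_i\|=\sum_iw_i\|Yu_i\|\ge\sum_iw_iu_i^TYu_i=\operatorname{tr}(YT)\ge d+\ln\det Y+\ln\det T .$$

The last step applies $z\ge1+\ln z$ to the eigenvalues of $YT$. Now subtract $\ln|\det\tilde X|=\ln\det Y+\ln|\det X|$.

(b) Only the claims on the potential need proof. Let $q\in E$ be a unit vector orthogonal to $E'$. Extend an invertible map $X'$ of $E'$ to a map $X$ of $E$ by $Xq:=q/\Lambda_0$. Then

$$\|Xp_i\|\le\|X'\Pi_{E'}p_i\|+\|p_i\|/\Lambda_0,\qquad|\det X|=|\det X'|/\Lambda_0 .$$

Hence $f\le f'+1+\ln\Lambda_0$. Applying this $d$ times gives the last claim. □

We call $X$ *balanced* if $I\preceq T\preceq(1+\frac1{100m})I$. The next lemma is the iteration of Cohen and Peng [4]; we include its short proof.

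**Lemma 3.2** *If $d\ge1$ and $|W|=O(m)$, then a balanced $X$ can be computed in $O(m^3)$ operations.*

**Proof.** For positive definite $H$ on $E$, define

$$\Theta(H):=\sum_i\frac{\lambda_i\,p_ip_i^T}{(p_i^TH^{-1}p_i)^{1/2}}.$$

This map preserves the semidefinite order, and $\Theta(zH)=\sqrt z\,\Theta(H)$ for $z>0$. Put $H_0:=\sum_i\lambda_i^2p_ip_i^T$ and $H_{k+1}:=\Theta(H_k)$.

The numbers $\ell_i:=\lambda_i^2p_i^TH_0^{-1}p_i$ lie in $(0,1]$. Therefore

$$H_1=\sum_i\ell_i^{-1/2}\lambda_i^2p_ip_i^T\succeq H_0,\qquad\operatorname{tr}(H_0^{-1}H_1)=\sum_i\ell_i^{1/2}\le|W|.$$

By induction, $H_k\preceq H_{k+1}\preceq|W|^{2^{-k}}H_k$.

Choose $X$ with $X^TX=H_k^{-1}$. Then $XH_kX^T=I$ and $T=XH_{k+1}X^T$, so $X$ is balanced for some $k=O(\ln(2m))$. With Strassen's multiplication, each evaluation of $\Theta$ takes $O(m^{2.81})$ operations. □

Fix a balanced $X$. The *query point* of the state is

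$$y:=-X^TT^{-1}\sum_i\lambda_ir_iu_i\ \in E .$$

The scaled slacks $t_i:=(g_i^Ty+r_i)/\|Xp_i\|$ then satisfy

$$\sum_iw_it_iu_i=TX^{-T}y+\sum_i\lambda_ir_iu_i=0. \tag{5}$$

Let $(g_k,r_k)$ be any inequality with $p_k\ne0$. If $k\notin W$, adjoin it with $\lambda_k=w_k=0$. Put $h_i:=u_i^TT^{-1}u_k$, so that $|h_i|\le1$. For a real number $\alpha$, define new multipliers by

$$\lambda_i':=\frac{w_i+\Delta_i}{\|Xp_i\|},\qquad\Delta_i:=\begin{cases}-\alpha w_ih_i,&i\ne k,\\ \alpha-\alpha w_kh_k,&i=k.\end{cases}$$

We use this update in two situations.

- A *cut* with $k$ is allowed when $t_k\le0$. It uses $\alpha:=1/8$.
- A *deletion* of $k\in W$ is allowed when $t_k>0$ and $w_k<1/100$. It uses $\alpha:=-w_k/(1-w_kh_k)$, which lies in $[-1/99,0)$. Then $\lambda_k'=0$, and $k$ leaves $W$.

**Lemma 3.3** *A cut or a deletion produces a state with $\Lambda'\le\frac54\Lambda$. A cut gives $f'\ge f+1/20$, and a deletion gives $f'\ge f-1/80$.*

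**Proof.** Since $|\alpha h_i|\le1/8$, all new multipliers except a deleted one are positive. The definition of $T$, the identity $\sum_iw_iu_i=0$, and (5) give, respectively,

$$\sum_i\Delta_iu_i=0,\qquad\sum_i\Delta_i=\alpha,\qquad\sum_i\Delta_it_i=\alpha t_k\le0 .$$

The first identity shows that $\sum_i\lambda_i'p_i=0$. Therefore

$$\sum_i(\lambda_i'-\lambda_i)r_i=\sum_i(\lambda_i'-\lambda_i)(p_i^Ty+r_i)=\sum_i\Delta_it_i\le0,$$

and (4) is preserved.

Let $T':=T+\sum_i\Delta_iu_iu_i^T$. We have $\sum_iw_ih_i^2=u_k^TT^{-1}u_k\le1$. Using $h_ih_j\le(h_i^2+h_j^2)/2$, we obtain

$$\Big\|\sum_iw_ih_iu_iu_i^T\Big\|_F^2=\sum_{i,j}w_iw_jh_ih_j(u_i^Tu_j)^2\le\sum_iw_ih_i^2\,u_i^TTu_i\le1.01 .$$

Together with $\|T-I\|_F\le0.01$, this gives

$$\|T'-I\|_F\le0.01+2.01|\alpha|<\tfrac12 .$$

In particular $T'$ is positive definite, so the remaining $p_i$ span $E$.

Apply Lemma 3.1(a) to both states with the same $X$, and use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. We get

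$$f'-f\ \ge\ d+\ln\det T'-\operatorname{tr}T\ \ge\ \operatorname{tr}(T'-T)-\|T'-I\|_F^2\ \ge\ \alpha-(0.01+2.01|\alpha|)^2 .$$

The last expression exceeds $1/20$ for $\alpha=1/8$, and exceeds $-1/80$ for $|\alpha|\le1/99$.

Finally, $u_k=\sum_iw_ih_iu_i$ gives $p_k/\|Xp_k\|=\sum_i\lambda_ih_ip_i$, a vector of norm at most $\Lambda$. Hence $\Lambda'\le(1+2|\alpha|)\Lambda\le\frac54\Lambda$. □

# 4 Infeasibility Detection with a Single Potential

In this section we assume $A_j=a_j$, since columns can be normalized on receipt. We use three kinds of inequalities: the *box* inequalities $(\pm e_i,1)$, the *goal* $(-b,0)$, and the *columns* $(a_j,0)$.

The scheme has a threshold $M\ge1$. It starts with $E=\mathbb R^m$ and the $2m$ box inequalities, each with multiplier $1/2$. It then repeats the following steps.

1. If $\Pi_Eb=0$, stop. We say that the scheme is *exhausted*.
2. If a column $k\in W$ has $\lambda_k>M$, replace $E$ by $E\cap a_k^\perp$ as in Lemma 3.1(b), and return to Step 1.
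3. Compute a balanced $X$ and the query point $y$, and perform the first applicable action.
   - (a) If some $k\in W$ has $w_k<1/100$, delete it if $t_k>0$, and cut with it otherwise.
   - (b) If $b^Ty\ge0$, cut with the goal.
   - (c) Call the oracle at $y$. If $y\in K$, return the certificate $y$. Otherwise cut with the column received.

The column received in Step 3(c) has a nonzero projection, because $y\in E$ and $a_j^Ty<0$. Step 2 lowers the dimension by exactly one, because $p_k\ne0$. It corresponds to the end of a round in Tardos' scheme, except that the multipliers are kept.

**Theorem 4.1** *The scheme stops after at most $27m\ln(258mM)+m$ cuts and $O(m^4\ln(2mM))$ operations. The number of oracle calls exceeds the number of cuts by at most one. If (1) has a certificate of margin at least $m/M$, then the scheme returns a certificate.*

**Proof.** An inequality enters $W$ only when all $w_i\ge1/100$. Since $\sum_iw_i=\operatorname{tr}T\le m+1/100$, we always have $|W|\le102m$.

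At the start of Step 3, every column has multiplier at most $M$, and the box multipliers add up to at most $m$. By (4), the contribution of the goal to $\Lambda$ is at most that of all the other inequalities together. Thus $\Lambda\le2(m+102mM)$ at that moment. By Lemmas 3.1(b) and 3.3, we have $\Lambda\le\Lambda_0:=258mM$ at all times.

Consider

$$F:=f+(m-d)(1+\ln\Lambda_0).$$

Initially $X=I$ gives $T=I$, so $F=m$ by Lemma 3.1(a). By Lemma 3.1(b), Step 2 does not decrease $F$, and $F\le m(1+\ln\Lambda_0)$ throughout. After $C$ cuts there have been at most $2m+C$ deletions. Lemma 3.3 now yields

$$\frac C{20}-\frac{2m+C}{80}\le m\ln\Lambda_0 ,$$

which gives the bound on $C$. Each iteration takes $O(m^3)$ operations, and every oracle call except possibly the last is followed by a cut.

Let $y^*\in K$ be a unit vector with $b^Ty^*\le0$ and $\operatorname{mar}(y^*)\ge m/M$. We claim that $y^*$ stays in $E$. While it does, (4) gives

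$$\sum_{i\in W}\lambda_i(g_i^Ty^*+r_i)=\sum_{i\in W}\lambda_ir_i\le m, \tag{6}$$

and every term on the left is nonnegative. A column with $\lambda_k>M$ therefore has $0\le a_k^Ty^*<m/M$, which forces $a_k^Ty^*=0$. This proves the claim.

If $y^*$ is a certificate, then $\Pi_Eb\neq0$ throughout. The scheme is never exhausted, so it stops in Step 3(c). □

We next turn an exhausted run into an exact solution. Let $\mathbb R^m=E_0\supset\dots\supset E_q$ be the subspaces of the run, with $E_\ell=E_{\ell-1}\cap a_{k_\ell}^\perp$.

Just before the $\ell$th reduction, we record the vector $z^{\ell}\ge0$ of column multipliers and the multiplier $\tau_\ell\ge0$ of the goal. The vector $z^\ell$ has $O(m)$ nonzero entries. The box multipliers add up to at most $m$, so (4) gives

$$\|\Pi_{E_{\ell-1}}(Az^{\ell}-\tau_\ell b)\|\le m,\qquad z^{\ell}_{k_\ell}>M. \tag{7}$$

The proof below is a constructive proximity argument of the kind used in [5, 6].

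**Lemma 4.1** *Suppose that $\Pi_{E_q}b=0$ and that records satisfying (7) are given. In $O(m^5)$ operations, and without oracle calls, we can either compute a solution of (1) or report failure. Failure does not occur if $M\ge2m/\delta(A)$.*

**Proof.** We may assume $b\ne0$. For $\ell=q,\dots,0$ we construct $x^\ell\ge0$, with at most $m$ nonzero entries, such that $\Pi_{E_\ell}(Ax^\ell-b)=0$. We start with $x^q:=0$, and $x^0$ is the desired solution.

Suppose $x^\ell$ is known. Write $\Pi:=\Pi_{E_{\ell-1}}$, $k:=k_\ell$ and $z:=z^\ell$. The vector $\Pi(Ax^\ell-b)$ is a multiple of $\Pi a_k$. By changing the $k$th entry of $x^\ell$, we therefore get $\tilde x$ with $\Pi A\tilde x=\Pi b$ and $\tilde x_j\ge0$ for $j\ne k$. Put

$$\tau:=\tau_\ell+m/\|b\|>0,\qquad\bar x:=\tau\tilde x,\qquad\rho:=\Pi A(\bar x-z).$$

By (7), $\|\rho\|\le2m$.

We follow a piecewise linear path $z(\theta)$, $0\le\theta\le1$, with $z(0)=z$ and $\Pi Az(\theta)=\Pi Az+\theta\rho$. At a breakpoint $\theta<1$, the vector $h:=(\bar x-z(\theta))/(1-\theta)$ solves $\Pi Ah=\rho$. Carathéodory's reduction produces a vector $h'$ such that

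- $\Pi Ah'=\rho$;
- $h_j'h_j>0$ whenever $h'_j\ne0$;
- the vectors $\Pi a_j$ with $h_j'\ne0$ are linearly independent.

Move with velocity $h'$ until $\theta=1$ or one more entry $z_j(\theta)$ reaches $\bar x_j$. An entry that has reached $\bar x_j$ never moves again. So the path has $O(m)$ pieces, and each $z_j(\theta)$ lies between $z_j$ and $\bar x_j$. In particular, $z_j(1)\ge0$ for $j\ne k$.

If $z_k(1)<0$, report failure. Otherwise $z(1)/\tau$ is a nonnegative solution of $\Pi Ax=\Pi b$, and one more Carathéodory reduction gives $x^{\ell-1}$. Altogether there are $O(m^2)$ reductions. Each involves $O(m)$ columns and takes $O(m^3)$ operations.

It remains to exclude failure when $M\ge2m/\delta(A)$. The vectors $a_{k_1},\dots,a_{k_{\ell-1}}$ form a basis of the kernel of $\Pi$. Together with the columns in the support of $h'$, they form an independent family. Moreover, $\rho$ equals $Ah'$ plus a combination of $a_{k_1},\dots,a_{k_{\ell-1}}$. By (3), $\|h'\|_\infty\le2m/\delta(A)$ on every piece. Hence $z_k(1)>M-2m/\delta(A)\ge0$. □

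We can now state the main theorem.

**Theorem 4.2** *Let $A$ have rank $m$. There is a deterministic algorithm that, given $b$ and a column oracle for $A$, returns a solution of (1) or a certificate. Put*

$$\eta:=\begin{cases}\hat\xi(A)&\text{if (1) is infeasible,}\\ \delta(A)&\text{if (1) is feasible.}\end{cases}$$

*The algorithm does not need to know $\eta$. It uses*

$$O\big(m\ln(2m/\eta)\big)\ \text{oracle calls and}\ O\big(m^4\ln(2m/\eta)+m^5\ln\ln(4/\eta)\big)\ \text{operations.}$$

*In the infeasible case, $\eta$ may also be taken to be the margin of any one certificate.*

*If a positive number $\eta_0\le\hat\xi(A)$ is given, then the feasibility of (1) can be decided, in both cases, with $O(m\ln(2m/\eta_0))$ calls.*

**Proof.** Run the scheme with $M=2m,\ (2m)^2,\ (2m)^4,\dots$, and apply Lemma 4.1 after each exhausted run. Stop at the first certificate or solution. Either output is correct whatever the value of $M$.

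If (1) is infeasible, then some extreme ray of $K$ consists of certificates, and their margin is at least $\hat\xi(A)$. By Theorem 4.1, any run with $M\ge m/\eta$ succeeds. If (1) is feasible, then every run is exhausted, and Lemma 4.1 succeeds once $M\ge2m/\eta$.

Thus the last threshold is at most $(2m/\eta)^2$, and there are $O(\ln\ln(4/\eta))$ runs. The numbers $\ln M$ form a geometric sequence, so the bounds follow by summation.

For the last statement, run the scheme once with $M=m/\eta_0$. By Theorem 4.1, it is exhausted exactly when (1) is feasible. □

For explicit data, the theorem can be read in the original measures of [10].

**Corollary 4.1** *Let $A$ be given explicitly, with $m<n$. Compute matrices $U$ and $Z$ whose rows are orthonormal bases of its row space and its null space.*

*(a) If (1) is infeasible, a certificate is found with $O(m\ln(2m/\xi_D(A)))$ calls to a column oracle for $U$.*

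*(b) If (2) is infeasible, a certificate is found with $O((n-m)\ln(n/\xi_P(A)))$ calls to a column oracle for $Z$.*

*Each call is one matrix-vector product. For feasible systems, a solution is found within the same bounds with $\bar\chi(A)$ in place of $1/\xi_D(A)$ and $1/\xi_P(A)$.*

**Proof.** Write $U=RA$. System (1) is equivalent to $Ux=Rb$, $x\ge0$, and system (2) is equivalent to $Zs=Zc$, $s\ge0$. We have $\xi_D(U)=\xi_D(A)$ and $\xi_D(Z)=\xi_P(A)$. Also $\bar\chi(U)=\bar\chi(A)=\bar\chi(Z)$, where the last equality is due to Gonzaga and Lara [7]. Apply Proposition 2.2 and Theorem 4.2. □

# 5 Extension to Linear Inequalities and Linear Optimization

Suppose now that (2) is given by an oracle which, for each $y$, confirms that $A^Ty\le c$ or returns a violated inequality. Consider the dual pair

$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad\qquad(D)\quad\max\{b^Ty: A^Ty\le c\}.$$

Let $\bar A$ be the matrix with $\bar m:=m+1$ rows whose columns are $a_0:=(0,1)$ and $(-A_j,c_j)$, $j=1,\dots,n$. We write points of $\mathbb R^{\bar m}$ as $(y,\zeta)$, and put $\bar\delta:=\delta(\bar A)$.

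For both tasks below, [6] uses $O(m^2\ln(m/\bar\delta))$ calls. For optimization in this model, a dependence on $c$ cannot be avoided [6, Proposition 1.4].

**Theorem 5.1** *Each of the following tasks can be performed deterministically, without knowledge of $\bar\delta$, with $O(m\ln(2m/\bar\delta))$ oracle calls and $O(m^4\ln(2m/\bar\delta)+m^5\ln\ln(4/\bar\delta))$ operations.*

*(a) Find a solution of (2) or a certificate for it.*

*(b) If $(D)$ has an optimal solution, find optimal solutions of $(P)$ and $(D)$.*

**Proof.** (a) Apply Theorem 4.2 to $\bar A\bar x=-a_0$, $\bar x\ge0$. The scheme calls the oracle only at points with $\zeta>0$, and we answer by a call at $y/\zeta$. A certificate $(y,\zeta)$ gives the solution $y/\zeta$ of (2). A solution $\bar x=(x_0,x)$ gives $Ax=0$ and $c^Tx\le-1$.

(b) Start with a feasible point from part (a). Let $v$ be the best objective value found so far, and put $b_v:=(-b,v)$. For $v'>v$ we have

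$$-b_v=-b_{v'}+(v'-v)a_0. \tag{8}$$

Run the scheme on $\bar A$ with right-hand side $b_v$, and replace Step 3(c) by the following.

- If $\zeta\le0$, cut with $a_0$. Abandon the run instead if $\Pi_Ea_0=0$.
- If $\zeta>0$, call the oracle at $y/\zeta$. If it returns an inequality, cut with the corresponding column.
- If it confirms that $y/\zeta$ is feasible, then $v':=b^Ty/\zeta>v$ becomes the best value. If $\Pi_Eb_{v'}=0$, the run is exhausted. Otherwise cut with the new goal, whose slack at the query point is zero. Then use (8) to transfer the multiplier of the old goal, if any, to the new goal and to $a_0$. Abandon the run if the multiplier of $a_0$ now exceeds $M$.

At a transfer we have $\Pi_Ea_0\neq0$, because $\zeta>0$. The transfer preserves (4) and the span of the $p_i$. By the triangle inequality, it does not decrease $f$. The cut and the transfer together enlarge $W$ by at most one.

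If the run continues after a transfer, then all column multipliers are at most $9M/8$. Hence $\Lambda\le2(\bar m+102\bar m\cdot9M/8)\le258\bar mM$. The counting in Theorem 4.1 therefore applies unchanged.

After an exhausted run, use (8) to rewrite all records in terms of the final $b_v$. This only increases multipliers of $a_0$, so (7) still holds. If Lemma 4.1 succeeds, it gives $x\ge0$ with $Ax=b$ and $c^Tx\le v$. By weak duality, $x$ and the best feasible point are optimal.

Suppose $M\ge2\bar m/\bar\delta$. Since $A$ has rank $m$, problem $(D)$ has an optimal vertex. It defines a unit vector $(y^*,\zeta^*)$ on an extreme ray of the cone of $\bar A$. By Proposition 2.1, its margin is at least $\bar\delta$, and in particular $\zeta^*\ge\bar\delta$.

This vector satisfies every goal, so it stays in $E$ by (6). Hence $\Pi_Ea_0\ne0$, and (6) bounds the multiplier of $a_0$ by $\bar m/\bar\delta\le M$. The run is therefore not abandoned, and Lemma 4.1 succeeds. Squaring $M$ after each unsuccessful run, as in Theorem 4.2, completes the proof. □

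# 6 Lower Bounds

The first result adapts the hidden box construction of Nemirovski and Yudin [13], with a string-guessing argument in the spirit of Braun, Guzmán and Pokutta [1]. The additional point is that the instances have a large $\delta$.

**Theorem 6.1** *Let $m\ge2$ and $0<\eta\le1/(18m)$. Consider a possibly randomized algorithm that makes at most $N$ calls to a column oracle. Suppose that it succeeds with probability at least $1/2$ on every instance of one of the following two classes:*

*(a) infeasible systems (1) with $\hat\xi(A)\ge\delta(A)\ge\eta$;*

*(b) feasible systems (1) with $\delta(A)\ge\eta$ and $\hat\xi(A)=1$.*

*Then $N\ge\frac1{44}\,m\ln(m/\eta)-1$.*

**Proof.** (a) Put $k:=\lfloor\log_3(1/(\eta\sqrt{2m}))\rfloor$ and $L:=(m-1)k$. A string of $L$ bits defines boxes

$$[0,1]^{m-1}=B_0\supset B_1\supset\dots\supset B_L$$

as follows. The coordinates are treated in cyclic order, and the $j$th bit keeps the left or the right closed third of the current interval.

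Let $C_j$ be the cone generated by $B_j\times\{1\}$. Cones of different prefixes of the same length meet only at the origin. The columns of $A$ are the facet normals of $C_0,\dots,C_L$. They have the form $\pm(e_i-le_m)$, with $i<m$ and $l\in3^{-k}\mathbb Z\cap[0,1]$. Take $b:=-e_m$. Then $K=C_L$, and the certificates are the nonzero points of $C_L$.

Let $y$ be a normal. If for some $i<m$ no column in $y^\perp$ involves $e_i$, then $y$ is a multiple of $e_i$, and its margin is at least $1/\sqrt2$. Otherwise we can scale $y$ so that $y_m=1$ and all its entries lie in $3^{-k}\mathbb Z\cap[0,1]$. Its margin is then at least $3^{-k}/\sqrt{2m}$. By Proposition 2.1, $\delta(A)\ge\eta$.

The *level* of a query outside $C_L$ is the least $j$ such that the query is not in $C_j$. The oracle returns a violated facet normal of $C_j$, chosen by a rule that depends only on the query and on $C_j$. Nonzero queries in $C_L$ have level $L+1$, and the zero query has level 0.

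By averaging, we may fix the random choices so that the algorithm succeeds on at least $2^{L-1}$ strings. We may also assume that it makes exactly $N$ calls. Let $J_s$ be the largest level among the first $s$ queries, with $J_0:=0$. Encode a run by $(J_1,\dots,J_N)$ together with $N$ bits. The $s$th bit is bit number $J_s$ of the string, or 0 if there is no such bit.

We show by induction that the code determines the first $s$ answers and the first $\min\{J_s,L\}$ bits of the string. If $J_s=J_{s-1}$, the answer depends only on cones that are already known. If $J_s>J_{s-1}$, the query is a nonzero point of $C_{J_s-1}$. It then determines the first $J_s-1$ bits, and the code supplies the next one.

So the code determines the output, and each output is correct for at most one string. The sequence $(J_s)$ is nondecreasing, with values in $\{0,\dots,L+1\}$. Hence

$$2^{L-1}\le2^N\binom{L+1+N}{N}\le2^N4^N\left(\tfrac54\right)^{L+1+N}=10^N\left(\tfrac54\right)^{L+1},$$

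which gives $N\ge L/5-1$. From $\eta\le1/(18m)$ we get

$$k\ge\tfrac12\log_3(1/\eta)\ge\tfrac14\log_3(m/\eta).$$

Together with $m-1\ge m/2$, this proves the bound.

(b) Append the column $-e_m$, and return it only for queries of level $L+1$. Now (1) is feasible and $K=\{0\}$, so $\hat\xi(A)=1$. The estimate of $\delta(A)$ is unchanged. Every solution uses the new column, and the algorithm receives it only by querying a nonzero point of $C_L$. Thus it solves the problem of part (a). □

Part (b) shows that $\hat\xi$ cannot replace $\delta$ when a solution is required. Likewise, $\hat\sigma$ cannot replace $\hat\xi$ when a certificate is required.

**Proposition 6.1** *No deterministic algorithm finds a certificate, within a fixed number of calls, for all infeasible systems (1) with $m=2$ and $\hat\sigma(A)\ge1/\sqrt2$.*

**Proof.** Take $b=(0,1)$ and begin with the columns $(1,0)$ and $(1,1)$. Answer a query $y$ as follows.

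- If $y$ violates an existing column, return that column.
- Otherwise, if $y_2\ge0$, confirm that $y\in K$.
- In the remaining case $y_1>0>y_2$. Create and return the column $(\epsilon,1)$ with $\epsilon:=-y_2/(2y_1)$.

Confirmed points are nonnegative, so they satisfy all later columns. Treat the output as one more query. It is then not a certificate for the final matrix.

The final system is infeasible, since $(1,-\epsilon)$ is a certificate for all small $\epsilon>0$. The point $(1,1)/\sqrt2$ shows that $\hat\sigma(A)\ge1/\sqrt2$. □
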